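\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{Mean Viral Load from Two Tests per Person with Unknown Time Origins: Distribution-Free Identification under a Quasi-Analytic Onset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodbridge, Mandel, Goldberg and Huppert showed that pairs of tests with unknown time origins identify the mean viral load trajectory if the measurements are multivariate normal and the testing time is non-informative. We study the same question when every person has an individual curve, the curves follow no parametric law, testing may be triggered by symptoms, and only positive pairs are recorded. The curves are assumed to be continuous, of bounded height and duration, to start at the detection limit and not to rebound from low levels. Testing must be possible and non-informative during some initial period, which may be arbitrarily short. The gap between tests is independent of the curve and of the first testing time, with a known law covering the whole duration. Measurement errors are independent and centered, with a common unknown law. Suppose that during the initial period the curves are uniformly bounded in a Denjoy--Carleman smoothness class that also contains the unknown density of the testing time. We prove that pairs identify the mean trajectory throughout this model if and only if the class is quasi-analytic. In that case they identify the distribution of the viral load at every time. With uniformly distributed gaps, uniform analyticity at onset, and uniform bounds on slopes, early testing rate and error variance, the minimax sup-norm risk from $n$ pairs is $n^{-\Theta(1/\log\log n)}$.
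\end{abstract}

\noindent Keywords: Ct-value, Identifiability, Informative Testing, Minimax Rate, Quasi-Analytic Class

\section{Introduction}

The viral load (VL) of an infected person rises from the limit of detection, peaks, and falls back as the infection is cleared. On the logarithmic scale it is measured by $40-\mathrm{Ct}$, where Ct is the cycle threshold of a PCR test. Isolation policy depends on how the VL is distributed at each time after onset. Cohorts that are swabbed daily provide this information, but they are small and slow to assemble. Routine testing reaches far more people, at the price of very few results per person and no onset date.

Woodbridge et al.\ (2023) proposed to reconstruct the mean trajectory from such records. They proved that pairs of measurements identify a discrete-time multivariate normal model in which the day of the first test is independent of the VL. Their proof rests on the identifiability of finite Gaussian mixtures. They also point to three difficulties. The data may be far from normal, in particular because recovered persons have a VL of zero. Non-informative testing is a strong assumption. Finally, since negative tests are missing, their estimate is a mean among those still positive. This leaves open whether pairs really determine the population trajectory, or whether the normal model supplies the missing information.

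Other treatments of unknown time origins also restrict the individual curves. Parametric models were developed for HIV markers (Berman, 1990; Drylewicz et al., 2010), and piecewise linear curves with parametric random effects for SARS-CoV-2 (Jones et al., 2021; Kissler et al., 2021). Wang, Ratcliffe and Guo (2023) allow a flexible common shape with a random registration function. Shifted-curve models assume one template and observe a whole noisy curve for each subject (Bigot and Gadat, 2010; Al-Ghattas et al., 2025). Mohammadi and Simpson (2026) avoid a parametric biomarker model; they align individual histories to a template of distributions in order to correct a recorded origin, under a centering restriction on its error. We know of no earlier result that identifies the mean from two measurements when the curves have an unrestricted law on an infinite-dimensional family and the testing time has an unknown law.

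In this paper we obtain such a result and find the exact smoothness that it requires. Smoothness and non-informative testing are assumed only during a short initial period. Afterwards the curves need only be continuous, bounded, of bounded duration and free of rebounds from low levels, and the first test may depend on the curve in any way. The gap to the second test is set by design and ranges over the whole duration, and measurement errors are i.i.d.\ and centered. Theorem 1 shows that if the curves and the testing density are uniformly quasi-analytic during the initial period, then positive pairs determine the law of the VL at every time, including the proportion who have recovered. Exponential growth at a person-specific rate is the simplest example. The theorem also shows that identification fails for every Denjoy--Carleman class that is not quasi-analytic, even with unimodal curves, non-informative testing and no measurement error. Theorem 2 determines the order of the logarithm of the minimax risk over a uniformly analytic subclass.

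The proof uses pairs whose first result is low and whose second is higher. They show the trajectory blurred in two ways: by the testing delay, which is common to everyone, and by the person's own speed of growth. We show that the second effect contributes a term that is as smooth as the onset. A quasi-analytic function cannot vanish on an interval without vanishing identically, and this separates the two effects. The pattern of the argument comes from support theorems for Radon transforms, which hold for analytic weights (Boman and Quinto, 1987) and can fail for smooth ones (Boman, 1993). In statistics, Descary and Panaretos (2019) found a similar contrast for covariance recovery from fragments observed at known times. There the target is analytic, whereas here it need not be differentiable after the initial period.

Section 2 describes the model and the data. Section 3 proves the identification theorem and examines the role of a third test. Section 4 treats estimation, and Section 5 discusses consequences for data collection and limitations. Two longer proofs are given in the appendices.

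\section{Model}

Let $t$ be the time since the VL became detectable, and let $Y_t$ be the log VL in excess of the detection limit. We assume that $Y=(Y_t)_{t\in\mathbb R}$ is a random continuous function with $0\le Y_t\le B$ and $Y_t=0$ for $t\notin(0,d)$, where $B$ and $d$ are constants. The number $d$ is only an upper bound on the individual durations. The mean trajectory is
\[
\theta(t)=\E Y_t .
\]
It averages over all infected persons, including those who have recovered and those who are never tested.

Let $X\in(0,\infty]$ be the time of the first test after onset, where $X=\infty$ means no test and $Y_\infty=0$. A second test is taken at time $X+\Delta$. The gap $\Delta\ge0$ is independent of $(Y,X)$ and has a known law $\pi$ whose support contains $[0,d]$. A pair is recorded when the VL is positive at both tests, which happens with the unknown probability
\[
\omega=\Pp(Y_X>0,\ Y_{X+\Delta}>0).
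\]
The data are independent draws from the conditional law, given this event, of
\[
(Z_1,Z_2,\Delta)=(Y_X+\epsilon_1,\ Y_{X+\Delta}+\epsilon_2,\ \Delta).
\]
The errors $\epsilon_1,\epsilon_2$ are i.i.d.\ with mean zero and are independent of $(Y,X,\Delta)$. Their characteristic function $g$ is unknown. All biological variation, and hence all within-person dependence, is carried by $Y$.

By a \emph{model} we mean a law of $(Y,X)$ together with an error law. When two models are compared, they share $d$ and $\pi$, and a tilde marks the quantities of the second.

\section{Model Identification}

Some restriction is needed, since a test time that depends freely on the curve can hide any part of the population. We require that for some $t_0\in(0,d)$ the following hold almost surely.
\begin{itemize}
\item \textbf{Condition 1} (onset). There are nonrandom nondecreasing functions $\ell,u$ with $u(0+)=0$ such that $0<\ell(t)\le Y_t\le u(t)$ for $0<t\le t_0$.
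\item \textbf{Condition 2} (no rebound from low levels). There is a constant $y_0>0$ such that if $t\ge t_0$ and $Y_t<y_0$, then $Y_s\le Y_t$ for all $s\ge t$.
\item \textbf{Condition 3} (early tests are non-informative). There is a nonrandom function $q$ with $\int_0^{t_0}q>0$ such that $\Pp(X\in A\mid Y)=\int_Aq$ for Borel sets $A\subset(0,t_0]$.
\end{itemize}
For unimodal curves, Condition 2 follows from Condition 1 with $y_0=\ell(t_0)$. Condition 3 describes screening before any symptoms appear, and places no restriction on later tests. None of $t_0,y_0,\ell,u,q$ is assumed known.

To measure smoothness, let $M=(M_k)_{k\ge0}$ be a nondecreasing log-convex sequence with $M_0=1$. The Denjoy--Carleman class $C^M(I)$ on an open interval $I$ consists of the smooth functions $f$ such that, for each compact $K\subset I$ and some $C$,
\begin{equation}\label{DC}
\sup_K|f^{(k)}|\le C^{k+1}\,k!\,M_k,\qquad k\ge0 .
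\end{equation}
\begin{itemize}
\item \textbf{Condition 4} (smooth onset). The functions $Y$ and $q$ belong to $C^M(0,t_0)$, and the constants in \eqref{DC} are nonrandom.
\end{itemize}
The sequence $M$ is \emph{quasi-analytic} if $\sum_kM_k/\{(k+1)M_{k+1}\}=\infty$. The main example is $M_k\equiv1$, which gives the real-analytic functions.

With $M_k\equiv1$ and $t_0$ small, the requirements on $Y$ in Conditions 1 and 4 hold for curves that begin as $Y_t=at$, with $a$ random in a compact subset of $(0,\infty)$. They hold for curves that begin as the Gamma-shaped functions $\alpha_1t^{\alpha_2-1}e^{-t/\alpha_3}$ of Woodbridge et al., with person-specific parameters in a compact subset of $(0,\infty)\times(1,\infty)\times(0,\infty)$. They also hold for solutions of analytic differential equations whose parameters and initial states range over a compact set on which the initial slope is positive. The law of the parameters, and their dependence with the later course, are arbitrary. On $(0,t_0)$ the density $q$ may be, for example, constant, gamma, Weibull or lognormal.

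We use three classical facts. For the first and third see H\"ormander (1990, Sections 1.3--1.4).
\begin{itemize}
\item \emph{The Denjoy--Carleman theorem.} If $M$ is quasi-analytic, a function in $C^M(I)$ that vanishes on a subinterval vanishes on $I$. Otherwise $C^M(\mathbb R)$ contains a nonzero function $b\ge0$ supported in $[0,1]$.
\item \emph{The convolution theorem of Titchmarsh (1926).} If $f_1,f_2\in L^1(0,h)$ and $\int_0^vf_1(x)f_2(v-x)\,dx=0$ for almost all $v<h$, then $f_j=0$ almost everywhere on $(0,h_j)$, for some $h_1,h_2\ge0$ with $h_1+h_2\ge h$.
\item \emph{Ehrenpreis cutoffs.} Let a closed interval $A$ lie in an open interval $A'$; either may be unbounded. There is a constant $C$ such that for each $N\ge1$ some smooth $\chi$ satisfies $1_A\le\chi\le1_{A'}$ and $|\chi^{(k)}|\le(CN)^k$ for $k\le N$. We call $\chi$ a \emph{cutoff of order $N$}.
\end{itemize}

\begin{theorem}\label{main}
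Consider the models of Section 2 that satisfy Conditions 1--4 for a given $M$.

(a) If $M$ is quasi-analytic, two such models with the same data distribution have the same law of $Y_t$ for every $t$. In particular, $\theta$ is identified.

(b) If $M$ is not quasi-analytic, there are two such models that have the same data distribution for every gap law but different mean trajectories. They can be chosen with unimodal curves, no measurement error, $X$ independent of $Y$, and the same constant $q$ on $(0,t_0]$.
\end{theorem}

\subsection{Sufficiency of quasi-analyticity}

Fix two models with the same data distribution, and let $M$ be quasi-analytic. Then neither $q$ nor $\tilde q$ vanishes on an interval. We may therefore pass to the smaller $t_0$, to common functions $\ell,u$, and to a common $y_0\le\ell(t_0)$, without losing any of the conditions. Put
\[
p=q/\omega,\qquad h=t_0/4 .
\]
By Conditions 1 and 2, $Y_{X+\delta}>0$ implies $Y_X>0$. For $\delta\ge0$ define the finite measure
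\begin{equation}\label{mu}
\mu_\delta(A)=\omega^{-1}\,\Pp\{(Y_X,Y_{X+\delta})\in A,\ Y_{X+\delta}>0\}.
\end{equation}

We first remove the errors. Two tests in quick succession are nearly replicates, so the identity of Kotlarski (1967) applies. As in Gassiat, Le Corff and Leh\'ericy (2022), zeros of $g$ cause no difficulty because the signal is bounded.

\begin{lemma}\label{errors}
If $\phi,\psi$ are continuous, $\psi(0)=0$ and $\delta\ge0$, then $\omega^{-1}\E[\phi(Y_X)\psi(Y_{X+\delta})]$ is the same in both models.
\end{lemma}

\begin{proof}
The function $g(a)g(b)\hat\mu_\delta(a,b)$, where the hat denotes the Fourier transform, is the same in both models for $\pi$-almost every $\delta$. These $\delta$ are dense in $[0,d]$. Letting $\delta\to0$ among them, the models share
\[
H(a,b)=g(a)g(b)f(a+b),\qquad f(a)=\omega^{-1}\E[e^{iaY_X};\,Y_X>0].
\]
We have $f(0)=H(0,0)>0$. Since $g'(0)=0$, also $f'(a)/f(a)=\partial_bH(a,0)/H(a,0)$ for small $a$. So $f$ and $g=H(\cdot,0)/f$ are determined near zero. Hence, for a dense set of $\delta$, the entire function $\hat\mu_\delta$ is determined near the origin, and $\mu_\delta=\tilde\mu_\delta$. The quantity in the lemma equals $\int\phi\otimes\psi\,d\mu_\delta$. It is continuous in $\delta$ and vanishes for $\delta\ge d$.
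\end{proof}

\begin{lemma}\label{deriv}
Let $\phi,\chi$ be cutoffs of order $N$ for fixed intervals, and let $\kappa(x)=p(x)\chi(x)\{1-\phi(Y_x)\}$. On a compact subset of $(0,t_0)$ we have $|\kappa^{(k)}|\le C^{N+1}k!\,M_k$ for $k\le N$, where $C$ is nonrandom and does not depend on $N$.
\end{lemma}

\begin{proof}
Since $N^j\le e^Nj!$, the $j$th derivatives of the cutoffs are at most $e^NC^jj!$ for $j\le N$. Log-convexity gives $M_iM_j\le M_{i+j}$. Fa\`a di Bruno's formula
\[
\frac{(\phi\circ Y)^{(k)}}{k!}=\sum_{j=1}^k\frac{\phi^{(j)}(Y)}{j!}\sum_{\substack{k_1+\dots+k_j=k\\ k_1,\dots,k_j\ge1}}\ \prod_{i=1}^j\frac{Y^{(k_i)}}{k_i!}
\]
has $2^{k-1}$ terms, each at most $e^NC^{3k}M_k$. The Leibniz rule completes the proof.
\end{proof}

The next lemma is the main step. Let $\psi$ be continuous on $[0,\infty)$ and zero near $0$. For real $\delta$, of either sign, set
\[
m(t)=\E\psi(Y_t),\qquad Q(x,\delta)=p(x)m(x+\delta)-\tilde p(x)\tilde m(x+\delta),\qquad D(\delta)=\int_0^hQ(x,\delta)\,dx .
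\]

\begin{lemma}\label{key}
If $I$ is an open interval and $Q=0$ on $[h,2h]\times I$, then $D\in C^M(I)$.
\end{lemma}

\begin{proof}
Suppose $\psi=0$ on $[0,\eta]$. Choose $s\in(0,h)$ with $u(s)<\eta$, and put $r=\min\{\ell(s),y_0\}<\eta$. Let $\phi$ be a cutoff of order $N$ that equals $1$ on $(-\infty,r/2]$ and $0$ on $[r,\infty)$.

Let $\delta\ge0$. If $X\in[s,t_0]$, then $\phi(Y_X)=0$. If $X>t_0$ and $\phi(Y_X)\ne0$, then $Y_{X+\delta}<r$ by Condition 2, so $\psi(Y_{X+\delta})=0$. Thus only $X<s$ contributes to the expectation in Lemma \ref{errors}, and Condition 3 gives
\begin{equation}\label{pair}
\E\int_0^sp(x)\phi(Y_x)\psi(Y_{x+\delta})\,dx=\E\int_0^s\tilde p(x)\phi(\tilde Y_x)\psi(\tilde Y_{x+\delta})\,dx .
\end{equation}
For $\delta<0$ both sides vanish, because the curves stay below $\eta$ up to time $s$. So \eqref{pair} holds for all real $\delta$.

Let $\chi$ be a cutoff of order $N$ that equals $1$ on $(-\infty,h]$ and $0$ on $[2h,\infty)$. Define $\kappa,\tilde\kappa$ on $(0,t_0)$ as in Lemma \ref{deriv}, and extend them by zero. They are supported in $[s',2h]$, where $s'>0$ satisfies $u(s')<r/2$. Subtracting \eqref{pair}, we find
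\begin{equation}\label{smooth}
\int_0^{2h}\chi(x)Q(x,\delta)\,dx=\E\int\kappa(t-\delta)\psi(Y_t)\,dt-\E\int\tilde\kappa(t-\delta)\psi(\tilde Y_t)\,dt .
\end{equation}
On the right, derivatives in $\delta$ fall only on $\kappa$ and $\tilde\kappa$. By Lemma \ref{deriv}, the $N$th derivative is at most $C^{N+1}N!M_N$. For $\delta\in I$ the left side equals $D(\delta)$, whatever the value of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
\emph{Step 1: the early testing densities are proportional.} Fix $v_1,v_2\in(0,h)$ and $0<\varepsilon<h-\max(v_1,v_2)$. Take a nonzero continuous $\psi\ge0$ with compact support in $(0,\ell(\varepsilon))$. Then $m$ and $\tilde m$ vanish on $(-\infty,0]\cup[\varepsilon,t_0]$. Their integrals over $(0,\varepsilon)$ are positive, since each curve crosses the support of $\psi$ before time $\varepsilon$.

Lemma \ref{key} applies with $I=(\varepsilon-h,2h)$, and $D=0$ on $(\varepsilon,2h)$. By quasi-analyticity, $D=0$ on $I$. At the negative gaps $\delta=-v_j$ this says
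\[
\int_0^\varepsilon p(v_j+t)m(t)\,dt=\int_0^\varepsilon\tilde p(v_j+t)\tilde m(t)\,dt,\qquad j=1,2 .
\]
Cross-multiply the two equations, divide by $\int_0^\varepsilon m\int_0^\varepsilon\tilde m$, and let $\varepsilon\to0$. We get $p(v_1)\tilde p(v_2)=\tilde p(v_1)p(v_2)$. Hence $\tilde p=\beta p$ on $(0,h)$ for some $\beta>0$. By quasi-analyticity this holds on $(0,t_0)$.

\emph{Step 2: the marginal laws are proportional on $(0,\infty)$.} Let $\psi$ be any continuous function that vanishes near $0$, and put $w=m-\beta\tilde m$. Then $Q(x,\delta)=p(x)w(x+\delta)$, and $w$ is continuous and supported in $[0,d]$. Suppose that $w\not\equiv0$, and let $t^*$ be the largest point of its support.

Lemma \ref{key} applies with $I=(t^*-h,\infty)$, and $D=0$ on $(t^*,\infty)$. So $D=0$ on $I$, which gives
\[
\int_0^vp(x)\,w\{t^*-(v-x)\}\,dx=0,\qquad0<v<h .
\]
Since $p$ vanishes on no interval, Titchmarsh's theorem shows that $w=0$ on $(t^*-h,t^*)$. This contradicts the choice of $t^*$. Therefore $\Pp(Y_t\in A)=\beta\,\Pp(\tilde Y_t\in A)$ for all $t$ and all Borel $A\subset(0,\infty)$.

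\emph{Step 3: normalization.} Taking $t=t_0$ and $A=(0,\infty)$ gives $\beta=1$. The masses at zero then agree as well.
\end{proof}

\subsection{Necessity of quasi-analyticity}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Rescale time so that $d=7$. Take a nonzero $b\ge0$ in $C^M(\mathbb R)$, supported in $[0,1]$ and scaled so that $|b'|\le1/2$. For $j=1,2$ let
\[
\gamma_j(s)=s+b(s-j-1),\qquad\rho_j=\tfrac14\gamma_j'\,1_{[0,4]},\qquad F(s)=\min\{1,(7-s)_+\}.
\]
The increasing function $\gamma_j$ maps $[2,4]$ onto itself and is the identity elsewhere. In model $j$, let $U$ be uniform on $[0,4]$ and put $S=\gamma_j^{-1}(U)$, which has density $\rho_j$. For $t\ge0$ define
\[
R_t=\gamma_j(S+t)-U,\qquad Y_t=\min\{R_t,F(S+t)\}.
\]
Let $X$ be independent of $U$, with the density $\rho_{3-j}$ that $S$ has in the other model.

We have $t/2\le R_t\le3t/2$. If $R_t<1$, then $t<2$ and $S+t<5$, so that $F(S+t)=1$ and $Y_t=R_t$. If $R_t\ge1$, then $Y_t=F(S+t)$. Thus each curve rises to $1$, stays there, and falls to $0$. Conditions 1--4 hold with $t_0=1/2$ and $q=1/4$. Integration by parts gives
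\[
\theta_1(4)-\theta_2(4)=\frac14\int F(s+4)\{b'(s-2)-b'(s-3)\}\,ds=\frac14\int b>0 .
\]
It remains to show that the data have the same law. This follows from two observations.

First, the law of the process $\min(R_t,1)$ does not depend on $j$. Indeed, with $\gamma(s)=s+b(s)$ and $V=U-j-1$, we have $R_t=\gamma(\gamma^{-1}(V)+t)-V$. If $|V|\ge1$, then $\min(R_t,1)=\min(t,1)$. On $(-1,1)$ the density of $V$ is $1/4$ in both models.

Second, with $T=S+X$, the law of $(Y_X,T)$ does not depend on $j$. On the event $\{R_X<1\}$ we have $X<2$, where the density of $X$ is $1/4$, and $Y_X=\gamma_j(T)-U$. On this event $(Y_X,T)$ therefore has density
\[
\tfrac1{16}\,1\{0<y<1,\ 0\le\gamma_j(s)-y\le4\}=\tfrac1{16}\,1\{0<y<1,\ 0\le s-y\le4\}
\]
at $(y,s)$. The equality holds because $\gamma_j(s)\ne s$ only when both numbers lie in $[2,4]$. In both models $T$ has density $\rho_1*\rho_2$. By subtraction, its law on $\{R_X\ge1\}$ is also the same, and on that event $Y_X=F(T)$.

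Now, for any bounded measurable $\Phi$ and $\delta\ge0$,
\[
\E\Phi(Y_X,Y_{X+\delta})=\E\Phi\{Y_X,F(T+\delta)\}+\E[\Phi(R_X,R_{X+\delta})-\Phi(R_X,1);\ R_{X+\delta}<1].
\]
The first term on the right is the same in both models by the second observation. The last term involves only $\min(R,1)$ and the density of $X$ on $(0,2)$, so it is the same by the first observation.
\end{proof}

\subsection{A third test}

Part (b) is a limitation of pairs specifically. An extra test soon after the first reveals the person's growth rate, and one derivative then suffices.

\begin{proposition}\label{three}
Assume Conditions 1--3, that $Y$ is continuously differentiable on $(0,t_0)$ with $Y'>0$, and that $0<q(0+)<\infty$. Suppose that tests are taken at $X$, $X+\Delta'$ and $X+\Delta$, with errors as in Section 2, and that positive triples are recorded. Let $(\Delta',\Delta)$ be independent of $(Y,X)$, with a known law whose support is $\{0\le\delta'\le\delta\le d\}$. Then the law of $Y_t$ is identified for every $t$.
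\end{proposition}

\begin{proof}
Let $\omega$ now be the probability of a positive triple, and $p=q/\omega$. Fix $\delta\in(0,d]$ and a continuous $\psi\ge0$ with $\psi(0)=0$. The proof of Lemma \ref{errors} shows that $\omega^{-1}\E[\Phi(Y_X,Y_{X+\delta'})\psi(Y_{X+\delta})]$ is identified for continuous, hence for bounded measurable, $\Phi$.

Let $r<\min\{y_0,\ell(t_0)\}$. On $\{Y_X<r\}$, the ratio $(Y_{X+\delta'}-Y_X)_+/\delta'$ tends to $Y'_X1\{X<t_0\}$ as $\delta'\to0$. Truncate the ratio at a constant, pass to the limit, and then remove the truncation by monotone convergence. This identifies
\[
\E\,\frac1r\int_0^{t_0}1\{Y_x<r\}\,Y'_x\,p(x)\psi(Y_{x+\delta})\,dx .
\]
Here $r^{-1}1\{Y_x<r\}Y'_x$ is a probability density whose support shrinks uniformly to $0$ as $r\to0$. The expression therefore tends to $p(0+)\E\psi(Y_\delta)$. Step 3 above removes the constant.
\end{proof}

\section{Estimation}

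\subsection{The minimax rate}

Fix $t_0>0$, $d\ge7t_0$ and $L\ge4\max(t_0,1/t_0)$, and let $\Delta$ be uniform on $[0,d]$. Let $\mathcal P$ be the class of models that satisfy Condition 3 and the following.
\begin{itemize}
\item \textbf{Condition 5}. The restrictions of $Y$ and $q$ to $[0,t_0]$ extend to holomorphic functions bounded by $L$ on the disc $|z|<2t_0$. On $[0,t_0]$, $Y'\ge1/L$ and $q\ge1/L$.
\item \textbf{Condition 6}. $Y$ is $L$-Lipschitz. If $t\ge t_0$ and $Y_t<1/L$, then $Y_{t+s}\le(Y_t-s/L)_+$ for all $s\ge0$.
\item \textbf{Condition 7}. $\E\epsilon_1^2\le L$.
\end{itemize}
These imply Conditions 1, 2 and 4 with $M_k\equiv1$, and we may take $B=Ld$. The second part of Condition 6 says that low loads are cleared at least exponentially fast. From now on $c$ and $C$ denote positive constants that depend only on $t_0,d,L$. Note that $\omega\ge t_0^2/(4Ld)$, so $c\le p\le C$ on $[0,t_0]$. For $n$ recorded pairs, let
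\[
\mathcal R_n=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \E\sup_t|\hat\theta(t)-\theta(t)| .
\]

\begin{theorem}\label{rate}
For all large $n$,
\[
n^{-C/\log\log n}\le\mathcal R_n\le n^{-c/\log\log n}.
\]
The lower bound holds even if the errors are known to be standard normal and $q$ is known on $[0,t_0]$. Over the models in $\mathcal P$ without measurement error, the minimax risk is at most $n^{-c}$.
\end{theorem}

The rate is faster than every power of $1/\log n$, although the error law is unknown and may be Gaussian. The upper bounds rest on a quantitative form of Theorem \ref{main}(a). With $\mu_s$ as in \eqref{mu}, put $\nu_\delta=\int_\delta^\infty\mu_s\,ds$. This is a measure on $[0,B]^2$ of mass at most $d$.

\begin{proposition}\label{stab}
Let $\Omega\ge1$. If two models in $\mathcal P$ satisfy
\begin{equation}\label{close}
|\widehat{(\nu_\delta-\tilde\nu_\delta)}(a,b)|\le e^{-\Omega}\quad\text{for all }|a|,|b|\le\Omega\text{ and }\delta\ge0,
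\end{equation}
then $\sup_t|\theta(t)-\tilde\theta(t)|\le Ce^{-c\Omega}$.
\end{proposition}

The proposition is proved in Appendix I, and the lower bound of Theorem \ref{rate} in Appendix II. We shall also use Lagrange interpolation at $N\ge2$ equally spaced nodes of an interval $J$. For a real function $F$ and a point $x$ within distance $R$ of all points of $J$, it gives
\begin{equation}\label{lag}
|F(x)|\le(2eR/|J|)^{N-1}\sup_J|F|+R^N\sup|F^{(N)}|/N!\,,
\end{equation}
where the last supremum is over the convex hull of $J$ and $x$.

\subsection{A minimum distance estimator}

The function
\[
\Gamma(a,b,\delta)=g(a)g(b)\hat\nu_\delta(a,b)
\]
is the expectation of $d\,e^{iaZ_1+ibZ_2}1\{\Delta\ge\delta\}$ for a recorded pair. It is Lipschitz uniformly over $\mathcal P$. Let $\Gamma_n$ be the corresponding sample mean. Put $a_0=1/\{2L(1+d)\}$, and take a grid of mesh $n^{-1/8}$ in the box $[-a_0,a_0]^2\times[0,d]$. Fix a sequence of models in $\mathcal P$ whose vectors of grid values of $\Gamma$ are dense among those of $\mathcal P$. Select the first model whose values are within $2n^{-1/8}$ of those of $\Gamma_n$, and let $\hat\theta$ be its mean trajectory. If there is no such model, set $\hat\theta=0$.

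\begin{proof}[Proof of the upper bounds in Theorem \ref{rate}]
By Hoeffding's inequality, with probability $1-O(1/n)$ a model is selected and it satisfies $|\Gamma-\tilde\Gamma|\le\varepsilon:=Cn^{-1/8}$ on the whole box. The loss is at most $B$, so it suffices to work on this event.

We first compare the error laws. Take $\delta=\sqrt\varepsilon$. Since $Y$ is Lipschitz,
\[
\frac{\Gamma(a,b,0)-\Gamma(a,b,\delta)}\delta=g(a)g(b)f(a+b)+O(\delta),\qquad f(a)=\frac1\delta\int_0^\delta\hat\mu_s(a,0)\,ds .
\]
Here $f$ is the Fourier transform of a positive measure on $[0,B]$ with mass between $c$ and $C$. By the choice of $a_0$, $|f|\ge c$ and $|g|\ge1/2$ on $[-a_0,a_0]$. The products $g(a)g(b)f(a+b)$ of the two models differ by $O(\sqrt\varepsilon)$. Dividing the product at $(a,b)$ by the product at $(a+b,0)$ eliminates $f$. Hence $\zeta=g/\tilde g$ satisfies
\[
\zeta(a+b)=\zeta(a)\zeta(b)\{1+O(\sqrt\varepsilon)\},\qquad a,\ b,\ a+b\in[-a_0,a_0].
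\]
Also $\zeta(b)=1+O(b^2)$, because the errors are centered with bounded variance. Splitting $a$ into $\lceil\varepsilon^{-1/4}\rceil$ equal parts gives $\zeta(a)=1+O(\varepsilon^{1/4})$. Therefore $|\widehat{(\nu_\delta-\tilde\nu_\delta)}|\le Cn^{-1/32}$ on the box, now for every $\delta$.

We next extrapolate to higher frequencies, following the idea of Meister (2007). For $|a|,|b|\le a_0$, the $N$th derivative of $\lambda\mapsto\widehat{(\nu_\delta-\tilde\nu_\delta)}(\lambda a,\lambda b)$ is at most $C^N$. Apply \eqref{lag} to its real and imaginary parts with $J=[-1,1]$. On $[-\Omega,\Omega]^2$ we obtain
\[
|\widehat{(\nu_\delta-\tilde\nu_\delta)}|\le(C\Omega)^Nn^{-1/32}+(C\Omega/N)^N .
\]
Take $N=\lceil C_1\Omega\rceil$ with $C_1$ large, and then $\Omega=c_1\log n/\log\log n$ with $c_1$ small. Each term is at most $e^{-\Omega}/2$, and Proposition \ref{stab} gives the bound on $\mathcal R_n$.

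Without measurement error, $\Gamma=\hat\nu_\delta$. Use the same estimator on that subclass with $\log n$ in place of $a_0$. Then \eqref{close} holds directly with $\Omega=(\log n)/9$.
\end{proof}

\section{Discussion}

Under Conditions 1--4 with a quasi-analytic onset, the reconstruction of the mean VL from pairs does not need normality, a common curve, or non-informative testing after the initial period. Positive pairs also determine the probability of being still positive, or above an infectiousness threshold, at each time.

The results suggest three guidelines for data collection. Some first tests should come from screening that can catch people before symptoms appear, although these tests need not be labelled as such. The retest should be scheduled by design, with both very short and long gaps: the short gaps reveal the error law, and the long ones link the onset to the late course. If an analytic onset is in doubt, a third test soon after the first can replace that assumption, in the setting of Proposition \ref{three}.

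There are limitations. Our time origin is the onset of detectability, and we do not recover the delay from exposure to onset. Positivity is determined by the true load, so false negatives are not modelled, and neither are self-selected gaps. Theorem \ref{main} concerns marginal laws in continuous time. It does not contain the discrete-time result of Woodbridge et al., which also identifies the covariance matrix under normality. The two constants in Theorem \ref{rate} are not matched. The estimator uses the constants of the class and serves only to establish the rate; a practical algorithm remains to be developed.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Al-Ghattas, O., Little, A., Sanz-Alonso, D. and Sweeney, M. (2025). Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
\item Berman, S. M. (1990). A stochastic model for the distribution of HIV latency time based on T4 counts. \emph{Biometrika} 77.
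\item Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.} 38.
\item Boman, J. (1993). An example of non-uniqueness for a generalized Radon transform. \emph{J. Anal. Math.} 61.
\item Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms. \emph{Duke Math. J.} 55.
\item Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. \emph{Biometrika} 106.
\item Drylewicz, J., Guedj, J., Commenges, D. and Thi\'ebaut, R. (2010). Modeling the dynamics of biomarkers during primary HIV infection taking into account the uncertainty of infection date. \emph{Ann. Appl. Stat.} 4.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50.
\item H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
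\item Jones, T. C. et al. (2021). Estimating infectiousness throughout SARS-CoV-2 infection course. \emph{Science} 373.
\item Kissler, S. M. et al. (2021). Viral dynamics of acute SARS-CoV-2 infection and applications to diagnostic and public health strategies. \emph{PLoS Biol.} 19.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16.
\item Mohammadi, M. and Simpson, D. G. (2026). DReg: Distributional registration for dynamic risk prediction with an unknown time origin. arXiv:2612.37718.
\item Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proc. London Math. Soc.} 25.
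\item Wang, T., Ratcliffe, S. J. and Guo, W. (2023). Time-to-event analysis with unknown time origins via longitudinal biomarker registration. \emph{J. Amer. Statist. Assoc.} 118.
\item Woodbridge, Y., Mandel, M., Goldberg, Y. and Huppert, A. (2023). Estimating mean viral load trajectory from intermittent longitudinal data and unknown time origins. arXiv:2308.08902.
\end{list}

\section*{Appendix I: Proof of the stability bound}

We may assume that $\Omega$ is large. Call a quantity \emph{negligible} if it is bounded by $Ce^{-c\Omega}$, uniformly over pairs of models that satisfy \eqref{close}. Polynomial factors in $\Omega$ do not affect this property. We need two lemmas.

\begin{lemma}\label{test}
Let $2\le N\le\Omega$, and suppose $|\phi^{(k)}|,|\psi^{(k)}|\le C^NN^k$ on $[-1,B+1]$ for $k\le N$. Then, with a larger $C$,
\[
\Big|\int\phi\otimes\psi\,d(\nu_\delta-\tilde\nu_\delta)\Big|\le(CN/\Omega)^{N/2},\qquad\delta\ge0 .
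\]
\end{lemma}

\begin{proof}
Multiply $\phi$ and $\psi$ by a cutoff of order $N$ that equals $1$ on $[0,B]$ and vanishes outside $(-1,B+1)$. Their Fourier transforms at $a$ are then at most $C^N\min\{1,(N/|a|)^N\}$. Use Fourier inversion, with \eqref{close} on $[-\Omega,\Omega]^2$ and the bound $2d$ elsewhere. The integral is at most $C^N\{e^{-\Omega}+(N/\Omega)^{N-1}\}$. Finally, $e^{-\Omega}\le(N/\Omega)^N$ and $N-1\ge N/2$.
\end{proof}

\begin{lemma}\label{prop}
Let $D$ be a real function on an interval $I$ of length at most $C$, negligible on a subinterval of length at least $c$. Suppose that for each $2\le N\le\Omega$ there is a real $D_N$ such that, on $I$,
\[
|D_N^{(N)}|\le C_0^NN!\,,\qquad|D-D_N|\le(CN/\Omega)^{N/2}+Ce^{-c\Omega},
\]
where $C_0\le C$. Then $D$ is negligible on $I$.
\end{lemma}

\begin{proof}
Fix $\lambda=\min\{c,1/(4C_0)\}$, and suppose that $|D|\le C_1e^{-c_1\Omega}$ on an interval $J\subset I$ of length $\lambda$. By \eqref{lag}, at points of $I$ within distance $\lambda$ of $J$,
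\[
|D_N|\le(4e)^N\{C_1e^{-c_1\Omega}+(CN/\Omega)^{N/2}+Ce^{-c\Omega}\}+2^{-N}.
\]
With $N=\lfloor\gamma\Omega\rfloor$ and a small enough constant $\gamma$, both this bound and $|D-D_N|$ are negligible. A bounded number of such steps covers $I$.
\end{proof}

\textbf{Step 1: $\tilde p$ is nearly proportional to $p$.} By Condition 5 and the inverse function theorem, there is a constant $\rho>0$ such that $Y$ has a holomorphic inverse $\tau$ near the closed disc $|y|\le\rho$, with $\tau(0)=0$, $|\tau|\le t_0$ and $|\tau'|\le2L$. We shall extrapolate the second measurement back to the level $y=0$.

Expansion in Legendre polynomials shows that every polynomial $P$ of degree less than $N$ satisfies
\begin{equation}\label{leg}
\sup_{|z|\le4}|P(z)|\le A_0^N\|P\|_{L^2[9/4,11/4]},
\end{equation}
with an absolute constant $A_0$. Let $\chi_0$ be a cutoff of order $N$ that equals $1$ on $[9/4,11/4]$ and vanishes outside $(2,3)$. Let $P_N$ represent the functional $P\mapsto P(0)$ on these polynomials in $L^2(\chi_0\,dy)$. By \eqref{leg}, its norm is at most $A_0^N$, and so $|P_N|\le A_0^{2N}$ on $|z|\le4$. By Cauchy's estimates, $\psi_0=\chi_0P_N$ satisfies $|\psi_0^{(k)}|\le A^NN^k$ for $k\le N$, where $A\ge1$ is absolute.

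Fix a constant $r>0$ with
\[
r<1/L,\qquad6Lr\le t_0,\qquad6Ae^{t_0}r\le\rho .
\]
Put $\psi(y)=r^{-1}\psi_0(y/r)$. It is supported in $[2r,3r]$, it has $\|\psi\|_1\le A^N$, and $\int\psi P=P(0)$ whenever $\deg P<N$. Let $\phi$ be a cutoff of order $N$ that equals $1$ on $(-\infty,r/2]$ and $0$ on $[r,\infty)$. For real $\xi$ with $|\xi|\le N$, define
\[
\Lambda(\xi)=\int_0^{t_0/2}e^{-i\xi s}\Big(\int\phi\otimes\psi\,d\mu_s\Big)ds .
\]
Integration by parts in $s$ and Lemma \ref{test} give $|\Lambda-\tilde\Lambda|\le(2+t_0N)(CN/\Omega)^{N/2}$.

First tests after $t_0$ contribute nothing to $\Lambda$, by Condition 6. A first test at $x\le t_0$ with $\phi(Y_x)\ne0$ has $x\le Lr$, so $x+s\le t_0$ in the integral. The curve crosses $[2r,3r]$ between the times $x$ and $3Lr\le t_0/2$. The substitution $y=Y_{x+s}$ therefore gives
\[
\Lambda(\xi)=\int\psi(y)H_\xi(y)\,dy,\qquad H_\xi(y)=\E\Big[\tau'(y)e^{-i\xi\tau(y)}\int_0^{t_0}p(x)\phi(Y_x)e^{i\xi x}\,dx\Big].
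\]
The function $H_\xi$ is holomorphic and bounded by $Ce^{t_0N}$ on $|y|<\rho$. Subtracting its Taylor polynomial of degree $N-1$, we find
\[
|\Lambda(\xi)-H_\xi(0)|\le CA^Ne^{t_0N}(3r/\rho)^N\le C2^{-N}.
\]
Take $N=\lfloor\gamma\Omega\rfloor$ with $\gamma$ a small constant. Then $H_\xi(0)-\tilde H_\xi(0)$ is negligible for $|\xi|\le N$. This difference is the Fourier transform of the bounded function
\[
G(x)=1_{[0,t_0]}(x)\big\{p(x)\E[\tau'(0)\phi(Y_x)]-\tilde p(x)\E[\tilde\tau'(0)\phi(\tilde Y_x)]\big\}.
\]
On $[0,r/(2L)]$ it coincides with $G_0=\alpha p-\tilde\alpha\tilde p$, where $\alpha=\E\tau'(0)\in[1/L,L]$.

Let $\chi_1$ be a cutoff of order $N'$ that vanishes outside $(0,r/(2L))$ and equals $1$ on the middle third of this interval. Since $G_0$ is uniformly analytic, the Fourier transforms of $\chi_1$ and $\chi_1G$ are at most $(C_2N'/|\xi|)^{N'}$ for a constant $C_2$. With $N'=\lfloor N/(4C_2)\rfloor$, the integrals of their absolute values over $|\xi|>N/2$ are negligible. For $|\xi|\le N/2$, the transform $\widehat{\chi_1G}=(2\pi)^{-1}\hat\chi_1*\hat G$ is negligible too, because $\hat G$ is bounded everywhere and negligible on $[-N,N]$. By Fourier inversion, $G_0$ is negligible on the middle third. Lemma \ref{prop}, with $D_N=D=G_0$, extends this to $[0,t_0]$. Thus
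\begin{equation}\label{beta}
\tilde p-\beta p\ \text{ is negligible on }[0,t_0],\qquad\beta=\alpha/\tilde\alpha\in[L^{-2},L^2].
\end{equation}

\textbf{Step 2: working backwards from time $d$.} Now let $\psi(y)=1$ or $\psi(y)=y$, and put
\[
\Psi(t)=\int_t^\infty\psi(Y_s)1\{Y_s>0\}\,ds,\qquad W=\E\Psi-\beta\,\E\tilde\Psi .
\]
The function $W$ is uniformly Lipschitz and vanishes on $[d,\infty)$. Recall that $h=t_0/4$, so $Lr\le h$. For any $2\le N\le\Omega$, take $\phi$ as in Step 1, and take $\chi,\kappa,\tilde\kappa$ as in the proof of Lemma \ref{key}.

By Condition 6, a person with $X>t_0$ and $Y_X<r$ is negative from time $X+Lr$ on. So for $\delta\ge h$,
\[
\int\phi\otimes\psi\,d\nu_\delta=\E\int_0^hp(x)\phi(Y_x)\Psi(x+\delta)\,dx .
\]
Define
\[
D_N(\delta)=\E\int\kappa(t-\delta)\Psi(t)\,dt-\E\int\tilde\kappa(t-\delta)\tilde\Psi(t)\,dt .
\]
Lemma \ref{deriv} gives $|D_N^{(N)}|\le C^NN!$. The subtraction that led to \eqref{smooth}, combined with Lemma \ref{test} and \eqref{beta}, gives
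\begin{equation}\label{approx}
\Big|\int_0^{2h}\chi(x)p(x)W(x+\delta)\,dx-D_N(\delta)\Big|\le(CN/\Omega)^{N/2}+Ce^{-c\Omega},\qquad\delta\ge h .
\end{equation}

Suppose that $W$ is negligible on $[t^*,\infty)$, where $h<t^*\le d$. This is true for $t^*=d$. Let
\[
I=[\max(h,t^*-h),\,t^*+1],\qquad D(\delta)=\int_0^hp(x)W(x+\delta)\,dx .
\]
For $\delta\in I$, the part of the integral in \eqref{approx} over $[h,2h]$ is negligible, uniformly in $N$. Also, $D$ is negligible on $[t^*,t^*+1]$. By Lemma \ref{prop}, $D$ is negligible on $I$. Its derivative
\[
D'(\delta)=p(h)W(\delta+h)-p(0)W(\delta)-\int_0^hp'(x)W(x+\delta)\,dx
\]
is uniformly Lipschitz. Hence $\sup_I|D'|\le C(\sup_I|D|)^{1/2}$ is negligible. Since $p(0)\ge c$,
\[
|W(\delta)|\le Ce^{-c\Omega}+C\int_\delta^{t^*}|W|,\qquad\delta\in I,\ \delta\le t^* .
\]
By Gronwall's inequality, $W$ is negligible on $I$. After at most $d/h$ repetitions, $W$ is negligible on $[h,\infty)$.

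\textbf{Step 3: conclusion.} For $\psi=1$ we have $W(h)-W(t_0)=(1-\beta)(t_0-h)$, so $\beta-1$ is negligible. For $\psi(y)=y$, the derivative $-W'=\theta-\beta\tilde\theta$ is uniformly Lipschitz, so it is negligible on $[h,\infty)$ by the inequality used for $D'$. Thus $\theta-\tilde\theta$ is negligible on $[h,\infty)$. It is uniformly analytic on $[0,t_0]$, and Lemma \ref{prop} extends the bound to $[0,h]$. \qed

\section*{Appendix II: Proof of the lower bound}

We use two models with matching moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). A change in the law of the duration is concealed by a change in who is tested after $t_0$. Take $t_0=1$. The general case follows by rescaling time, and the assumption on $L$ keeps the rescaled models in $\mathcal P$.

Let $Y_t=\min(t,2,T-t)_+$, with a random duration $T\in[4,7]$, and let the errors be standard normal. Let $K_N$ be the Legendre reproducing kernel on $[1,2]$, so that
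\[
\int_1^2K_N(x',x)P(x)\,dx=P(x')\qquad\text{whenever }\deg P<N .
\]
There is an absolute constant $A\ge1$ with $|K_N|\le A^N$ on $[0,1]\times[1,2]$. Put $v=1_{[4,9/2]}-1_{(9/2,5]}$. The two models correspond to $\lambda=0$ and $\lambda=\lambda_N:=A^{-N}/6$. The duration has density $1/3+\lambda v$ on $[4,7]$. For $t\in[4,7]$, the joint density of $(X,T)$ at $(x,t)$ is
\[
\begin{cases}
\frac14\{\frac13+\lambda v(t)\},&0<x\le1,\\[3pt]
\frac14\{\frac13-\lambda\int_0^1K_N(x',x)v(t-x+x')\,dx'\},&1<x\le2 .
\end{cases}
\]
The remaining probability is assigned to $X=\infty$. This is possible because the second line lies in $[1/24,1/8]$ and the density of $T$ is at least $1/6$. Both models belong to $\mathcal P$, with $q=1/4$. Their values of $\theta(4)$ differ by $\lambda_N|\int(t-4)v(t)\,dt|=\lambda_N/4$.

Let $f(x,s)$ be the difference between the two densities of $(X,T-X)$ on $\{X\le2\}$. Then $\|f\|_1\le2$. From $\int v=0$ and the reproducing property,
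\begin{equation}\label{mom}
\int f(x,s)\,ds=0,\qquad\int_0^2x^kf(x,s)\,dx=0\quad(0\le k<N).
\end{equation}
Given $(X,T-X)=(x,s)$ and a gap $\delta$, the first load is $x$ and the second is $\min(V_1,V_2)$, where
\[
V_1=\min(x+\delta,2),\qquad V_2=\min\{(s-\delta)_+,2\}.
\]
Since $x+s\ge4$, one of $V_1,V_2$ equals $2$. So for any measurable $\Phi$ with $|\Phi|\le1$,
\[
\Phi\{z,\min(V_1,V_2)\}=\Phi(z,V_1)-\Phi(z,2)+\Phi(z,V_2).
\]
Integrate this against $\varphi(z-x)f(x,s)\,dz\,dx\,ds$, where $\varphi$ is the standard normal density. The first two terms do not involve $s$ and vanish by \eqref{mom}. In the third, $V_2$ does not involve $x$. Expand $\varphi(z-x)$ in powers of $x$. The first $N$ terms vanish by \eqref{mom}, and $\int|\varphi^{(k)}|\le\sqrt{k!}$. Hence the laws of $(Z_1,Y_{X+\Delta},\Delta)$ on $\{X\le2\}$ differ in total variation by at most
\[
2\sum_{k\ge N}2^k/\sqrt{k!}\le(C/N)^{N/2}.
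\]
Conditioning on a positive pair multiplies this by at most a constant, since $\omega\ge c$. Adding $\epsilon_2$ does not increase it.

With $N=\lceil3\log n/\log\log n\rceil$, the total variation distance between the two laws of $n$ recorded pairs tends to zero. Le Cam's two-point inequality gives $\mathcal R_n\ge c\lambda_N\ge n^{-C/\log\log n}$. \qed

\end{document}
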